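# How many responses does null-beamforming need? A sharp bound for fixed designs and bounded random effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact variable selection in multivariate random-effects regression with a fixed $n\times p$ design. At most $k\le n$ covariates are active, and every other covariate has at least a fraction $\rho$ of its squared length outside their span. The effects are independent across responses, their squares are at most $K$, and their covariance is at least $\lambda I$. Let $k\to\infty$ with $\rho,K,\lambda$ and the Gaussian noise level fixed, and let the normalized active Gram matrix have norm at most $A=o(k)$. We prove that forward null-beamforming with diagonal loading succeeds with $(1+o(1))(K/\lambda)k\log(1/\rho)$ responses, for every $p$. A design built from a Hadamard matrix and a code shows that no procedure can lower this constant, even without noise, when $n$ and $\log(p/k)$ are of larger order than $k/A$. If $K\ge6\lambda$, $A\ge2$ and $n,p\ge2k$, procedures that score each covariate separately need at least order $k\log k$ responses. We also give a weaker substitute for the smallest-eigenvalue condition, with a converse.

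**MSC2020 subject classifications:** Primary 62J05, 62C20; secondary 94A12.

**Keywords and phrases:** Multivariate random-effects regression, null-beamforming, principal variable analysis, minimax lower bound, Hadamard matrices.

## 1. Introduction

In drug-sensitivity studies and sensor arrays, many responses depend on one small set of covariates, with coefficients that vary from response to response. After fixed effects are removed, such data can be modelled as

$$\mathbf y_j=\sum_{a\in\nu_0}\mathbf x_a\beta_{aj}+\boldsymbol\varepsilon_j,\qquad 1\le j\le J. \tag{1.1}$$

Here $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$ are known, the effects $\boldsymbol\beta_j=(\beta_{aj})_{a\in\nu_0}$ are random with covariance $\Sigma$, and the active set $\nu_0$ is to be found.

Zhang and Oftadeh [20] proposed principal variable analysis (PVA) for this problem. It scans the covariates with minimum-variance filters, selects the strongest, nulls it, and scans again. Their consistency theory assumes eigenvalue bounds for all sets of covariates up to a size proportional to $n$, and a polynomial lower bound on $\lambda_{\min}(\Sigma)$. It also requires $J\gg n^4\log n$, which they relax when the response covariance is sparse.

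This leaves three questions. First, how many responses are needed? A forward search adds one covariate at a time, so it is natural to ask this under a design condition that involves one inactive covariate at a time. Second, does nulling save responses? Corollary B.3 of [20] gives consistency without nulling under similar assumptions, so that theory does not decide the matter. Third, how nearly singular may $\Sigma$ be?

Our main result answers the first question for bounded effects. Suppose that $|\nu_0|\le k$, $\beta_{aj}^2\le K$ and $\Sigma\succeq\lambda I$. Suppose also that regressing any inactive covariate on the active ones gives an uncentred $R^2$ of at most $1-\rho$. Under the growth conditions of Corollary 3.1, the minimax number of independent responses is asymptotic to

$$J^*=\frac K\lambda\,k\log\frac1\rho. \tag{1.2}$$

A loaded version of PVA attains this value, and the lower bound applies to all procedures. For the second question, we give an example with $K\ge6\lambda$ in which every method that scores covariates separately loses a factor of order $\log k$. For the third, we replace $\lambda_{\min}(\Sigma)$ by a quantity that can be exponentially larger, and prove that selection is impossible on some designs when that quantity is too small.

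The closest earlier results concern subspace methods for joint sparse recovery [5, 11, 12, 13]. They are compared with ours in Appendix A, which also credits the ingredients of the proofs.

Section 2 defines the procedure, Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in Appendix B. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\preceq$ for the positive semidefinite order.

## 2. Methodology

Write (1.1) as $\mathbf Y=\mathbf X_{\nu_0}\mathrm B+\boldsymbol\varepsilon$, where $\mathbf X_\omega$ has columns $\mathbf x_a$, $a\in\omega$. We normalize so that $\|\mathbf x_a\|^2=n$ and put $G=\mathbf X_{\nu_0}^T\mathbf X_{\nu_0}/n$.

### 2.1. Nulled power

For a loading $\tau>0$, let $\hat{\mathrm C}=(\mathbf Y\mathbf Y^T+n\tau I_n)/J$. Following [20], the $\omega$-nulled power of covariate $a$ is

$$\hat\gamma_{a|\omega}=\min\{\mathbf w^T\hat{\mathrm C}\mathbf w:\ \mathbf w^T\mathbf x_a=1,\ \mathbf w^T\mathbf X_\omega=0\},$$

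with value $\infty$ if the constraints are incompatible. We work with its scaled reciprocal, which by Lemma B.1 is a ridge residual:

$$h_{a|\omega}:=\frac{\tau}{J\hat\gamma_{a|\omega}}=\min_{\mathbf c,\mathbf v}\Big\{\frac1n\|\mathbf x_a-\mathbf Y\mathbf c-\mathbf X_\omega\mathbf v\|^2+\tau\|\mathbf c\|^2\Big\}. \tag{2.1}$$

### 2.2. Loaded principal variable analysis

Fix $\rho\in(0,1)$ and a noise allowance $\eta\ge0$.

*Initialization:* Set $\omega=\emptyset$.

*Nulling:* Find $a\notin\omega$ with the largest nulled power, that is, the smallest $h_{a|\omega}$.

*Selection and stopping:* If $h_{a|\omega}<\rho/(1+\eta)^2$, add $a$ to $\omega$ and repeat. Otherwise, or if no covariate remains, return $\hat\nu=\omega$.

This is the power-based PVA of [20], with a prescribed loading and with a fixed cut-off in place of the elbow rule. It runs in polynomial time. Throughout, we put

$$r=\rho/(1+\eta)^4.$$

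## 3. Theory

Let $1\le A\le k$. We impose one condition on the design.

**(D).** We have $1\le|\nu_0|\le k$ and $\|G\|\le A$. For each $b\notin\nu_0$, the squared distance from $\mathbf x_b$ to the column space of $\mathbf X_{\nu_0}$ is at least $\rho n$.

For $0<s\le1$, define the *separated eigenvalue*

$$\lambda_s(G,\Sigma)=\min\Big\{\frac{\operatorname{tr}(R\Sigma)}{\operatorname{tr}R}:\ R\ne0,\ 0\preceq R\preceq G,\ R_{aa}\in\{0\}\cup[s,1]\text{ for all }a\Big\}. \tag{3.1}$$

The feasible set is compact and contains $G$, and $\lambda_s(G,\Sigma)\ge\lambda_{\min}(\Sigma)$.

Let $\mathcal F_j$ be generated by $\boldsymbol\beta_1,\dots,\boldsymbol\beta_j$, and let $\lambda>0$. The effects will satisfy one of the following conditions for all $j$.

**(E1).** We have $\max_a\beta_{aj}^2\le K$ and $E(\boldsymbol\beta_j\boldsymbol\beta_j^T\mid\mathcal F_{j-1})\succeq\Sigma$, where $\lambda_r(G,\Sigma)\ge\lambda$.

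**(E2).** For each non-empty $T\subseteq\nu_0$, the subvector $\boldsymbol\beta_{Tj}$ satisfies

$$E\big(\boldsymbol\beta_{Tj}\boldsymbol\beta_{Tj}^T\,1\{\|\boldsymbol\beta_{Tj}\|^2\le K|T|\}\mid\mathcal F_{j-1}\big)\succeq\lambda I.$$

**Remark 3.1.** For white noise, the separation in (D) is Condition (C3) of [20] restricted to single covariates. No bound on $p$ or lower bound on $G$ is imposed. Independent centred Gaussian effects satisfy (E2) with $K=12\max_a\Sigma_{aa}$ and $\lambda=\lambda_{\min}(\Sigma)/2$. Indeed, the discarded event has probability at most $1/12$ by Markov's inequality. By Cauchy–Schwarz, it carries at most a fraction $\sqrt{3/12}$ of the variance of any linear form.

**Theorem 3.1.** *Assume (D) and (E1), and put*

$$J_0=\frac K\lambda\,M+\frac{K\tau}{\lambda^2r}\log\frac kr,\qquad M=\Big(\sqrt{k\log(1/r)}+\sqrt{(A/r)\log(ek/A)}\Big)^2.$$

*For $J>J_0$, loaded PVA satisfies*

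$$P(\hat\nu\ne\nu_0)\le P\big(\|\boldsymbol\varepsilon\|^2>n\tau\eta^2\big)+\exp\Big\{-\frac{\lambda r(J-J_0)^2}{8AKJ}\Big\}.$$

*Under (D) and (E2), the same bound holds with $M=k\log(e/r)$.*

The errors enter only through their spectral norm, so they may be dependent. If their columns are independent $N(0,\Lambda)$ with $\Lambda\preceq\sigma^2I$, then the Gaussian norm bound [4, Theorem II.13] gives

$$P\big(\|\boldsymbol\varepsilon\|>\sigma(2\sqrt n+\sqrt J)\big)\le e^{-n/2}. \tag{3.2}$$

We next show that the leading term of $J_0$ cannot be reduced. Recall that a Hadamard matrix $H$ of order $k$ has entries $\pm1$ and satisfies $H^TH=kI$.

**Theorem 3.2.** *Let $k$ be the order of a Hadamard matrix, $0<\lambda\le K$ and $\delta>0$. Let $1\le m\le k$ and $Q\ge4^{1/\delta}$ be integers, and suppose that $n>mQ$ and $p\ge kQ^m$. There exist*

- *a design and a family of active sets of size $k$, each satisfying (D) with $A=k/m$, and*
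- *a law of the effects with mean zero, covariance $\lambda I_k$ and squared entries at most $K$,*

*with the following property. If the $\boldsymbol\beta_j$ are drawn independently from this law and*

$$\Big(1-\frac\lambda{Kk}\Big)^J\ge\rho+2\delta,$$

*then every procedure has success probability at most $2^{-m}+1/(4\delta^2m)$, averaged over the family. The errors may have any fixed law independent of the effects, and may be zero. For $m=k$, the active covariates are orthogonal.*

To combine the theorems, let $\mathcal P$ consist of all designs, active sets and effect laws such that:

- (D) holds;
- the $\boldsymbol\beta_j$ are i.i.d. and centred, with $\beta_{aj}^2\le K$ and covariance at least $\lambda I$;
- the errors are i.i.d. $N(0,\sigma^2I_n)$ and independent of the effects.

Put $\mathcal R=\inf_{\hat\nu}\sup_{\mathcal P}P(\hat\nu\ne\nu_0)$, where the infimum is over all procedures based on $(\mathbf X,\mathbf Y)$.

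**Corollary 3.1.** *Fix $\rho,\epsilon\in(0,1)$, $0<\lambda\le K$ and $\sigma\ge0$. Let $k\to\infty$ with $k\le n$ and $A=o(k)$, and define $J^*$ by (1.2).*

*(i) If $J\ge(1+\epsilon)J^*$, then $\mathcal R\to0$ for any $p$. This is achieved by loaded PVA.*

*(ii) If $J\le(1-\epsilon)J^*$ and $\min\{n,\log(p/k)\}\,A/k\to\infty$, then $\mathcal R\to1$.*

For orthogonal active covariates, part (ii) concerns the ultra-high dimensional case $\log p\gg k$. If strong collinearity among active covariates is allowed, it applies already with $p=k^{1+o(1)}$.

Call $\hat\nu$ a *scanning procedure* if it has the form $\{a:f_a(\mathbf x_a,\mathbf Y)>t(\mathbf X,\mathbf Y)\}$ for some measurable scores $f_a$ and cut-off $t$. Examples are marginal screening, MUSIC [17], and power or signal-to-noise screening without nulling, with any covariance estimator computed from $\mathbf Y$.

**Theorem 3.3.** *Fix $\rho\in(0,1)$, $K\ge6\lambda>0$ and $\sigma\ge0$. Let $k\to\infty$ with $A\ge2$ and $n,p\ge2k$. If*

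$$J\le\frac K{7\lambda}\,k\log k,$$

*then every sequence of scanning procedures has $\sup_{\mathcal P}P(\hat\nu\ne\nu_0)\to1$.*

The last theorem gives a converse to the condition on (3.1), for each $G$ and each effect law.

**Theorem 3.4.** *Let $G$ be any $k\times k$ correlation matrix. Let the $\boldsymbol\beta_j$ be i.i.d. from any law with second-moment matrix $\Sigma$, and let the errors be i.i.d. $N(0,\sigma^2I_n)$, $\sigma>0$, independent of them. If $n>3k$ and $p\ge2k$, there is a design with two different active sets, both having Gram matrix $G$ and the separation in (D), such that every procedure errs on one of them with probability at least*

$$\frac12-\Big\{\frac{nkJ\,\lambda_\rho(G,\Sigma)}{8\sigma^2}\Big\}^{1/2}.$$

In particular, no number of responses suffices if $\lambda_\rho(G,\Sigma)=0$.

## 4. Examples

### 4.1. The regime of Zhang and Oftadeh

Consider independent centred Gaussian responses with white noise of fixed variance and zero effects outside $\nu_0$. Assume Conditions (C2), (C3) and (C5) of [20], together with the eigenvalue bounds of its Theorem B.2. These give

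$$A=O(n^{\alpha_0}),\quad\rho^{-1}=O(n^{\alpha_0}),\quad\lambda_{\min}(\Sigma)^{-1}=O(n^{\alpha_1}),\quad\|\Sigma\|=O(1),$$

where $6\alpha_0+5\alpha_1\le1$. Condition (C5) bounds the variance of each measurement. Since $E\|\mathbf y_1\|^2\ge n|\nu_0|\lambda_{\min}(\Sigma)$, we may take $k=O(n^{\alpha_1})$.

Apply Theorem 3.1 under (E2), with $\eta=1$ and $\tau=\sigma^2(2+\sqrt{J/n})^2$. Then

$$J_0=O\big(n^{2\alpha_1+\alpha_0}(1+J/n)\log n\big),\qquad \frac{AK}{\lambda r}=O(n^{\alpha_1+2\alpha_0}).$$

The two exponents are at most $2/5$ and $1/3$. Hence, given $\sigma$ and a valid $\rho$ of the above order, loaded PVA is consistent once $J\gg n^{2/5}\log n$. No sparsity of the response covariance is used.

### 4.2. Nearly singular effects

Suppose that the active covariates can be ordered so that the error of linearly predicting each effect from the later ones has variance at least $\theta$. Let $R$ be feasible in (3.1) with $s=r$. Put $T=\{a:R_{aa}>0\}$, and let $a$ be the first element of $T$. Then $\Sigma_{TT}\succeq\theta\mathbf e_a\mathbf e_a^T$, so $\operatorname{tr}(R\Sigma)\ge\theta r$. Therefore

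$$\lambda_r(G,\Sigma)\ge\theta r/k.$$

For instance, let $\beta_a=\xi_a-2\xi_{a+1}$, with independent signs $\xi_1,\dots,\xi_k$ and $\xi_{k+1}=0$. Here $\theta=1$ and $K=9$. However, $\sum_a2^{a-1}\beta_a=\xi_1$, so $\lambda_{\min}(\Sigma)\le4^{1-k}$. For fixed $\rho$ and Gaussian noise level, Theorem 3.1 still gives consistency with $J=O(k^2\log k)$ independent responses, provided that $n\ge J$.

## 5. Conclusion

Under a one-covariate separation condition and the growth conditions of Corollary 3.1, forward nulling attains the minimax number of responses for bounded effects, including the constant. Scanning without nulling can lose a logarithmic factor.

The scope of the lower bound should be kept in mind. Its least favourable effect law is discrete, and we do not claim (1.2) for Gaussian effects. Its design does not satisfy the conditions of [20] on large sets of covariates. Some such violation is unavoidable for a noiseless bound: if every $2k$ columns are linearly independent, exhaustive search decodes each noiseless response, and $O((K/\lambda)\log k)$ responses suffice. We have not determined the minimax number of responses for bounded $A$ and polynomial $p$. Finally, our conditional moment assumptions differ from the strong mixing assumption of [20] and do not contain it.

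## Appendix A: Relation to existing approaches

The minimum-variance filter is due to Capon [2], and diagonal loading is classical [3]. Without noise, MUSIC [17] recovers the active set when $\mathrm B$ has full row rank. For the law in Theorem 3.2, reaching full rank is a coupon-collector problem and takes about $(K/\lambda)k\log k$ responses.

Rank-aware and subspace-augmented methods [5, 11, 12, 13] treat rank-deficient $\mathrm B$ by combining the response space with selected covariates, as (2.1) does. The closest is the work of Lee, Bresler and Junge [13], whose weak restricted isometry conditions also involve one inactive covariate at a time. Their rank-deficient guarantees use well-conditioned active columns and a general-position assumption on the rows of $\mathrm B$. Theorem 3.1 needs neither. Davies and Eldar [5] characterize uniqueness when $\mathrm B$ may be chosen to suit the design. In Theorem 3.2, one design must defeat almost all draws of $\mathrm B$ from a known law.

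Other bounds on the number of responses use Gaussian-type effects [7, 10, 19] or random designs [8, 16]. To our knowledge, the threshold (1.2) and the separation in Theorem 3.3 are new.

Several ingredients are borrowed. Tracking the trace of a resolvent through rank-one updates comes from [1, 18]. The auxiliary process below is analogous to peeling for erasure codes [14]. Columns indexed by codewords appear in [6], and Hadamard matrices are embedded in set systems in [9]. The code size is the Gilbert–Varshamov bound.

## Appendix B: Technical details and proofs

### B.1. Proof of the upper bound

**Lemma B.1.** *Identity (2.1) holds. Let $h^0_{a|\omega}$ be its right-hand side with $\mathbf Y$ replaced by $\mathbf X_{\nu_0}\mathrm B$. If $\|\boldsymbol\varepsilon\|^2\le n\tau\eta^2$, then for all $a$ and $\omega$,*

$$(1+\eta)^{-2}h^0_{a|\omega}\le h_{a|\omega}\le(1+\eta)^2h^0_{a|\omega}.$$

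*Proof.* Using $\hat{\mathrm C}^{1/2}\mathbf w$ as the variable shows that $1/\hat\gamma_{a|\omega}$ is the squared distance from $\hat{\mathrm C}^{-1/2}\mathbf x_a$ to the column space of $\hat{\mathrm C}^{-1/2}\mathbf X_\omega$. Identity (2.1) then follows from the ridge formula

$$\mathbf z^T(\mathbf Y\mathbf Y^T+n\tau I)^{-1}\mathbf z=\min_{\mathbf c}\{\|\mathbf z-\mathbf Y\mathbf c\|^2/(n\tau)+\|\mathbf c\|^2\}.$$

Let $N$ and $N^0$ be the square roots of the noisy and noiseless objectives in (2.1), at the same $(\mathbf c,\mathbf v)$. The triangle inequality gives

$$|N-N^0|\le\|\boldsymbol\varepsilon\mathbf c\|/\sqrt n\le\eta\sqrt\tau\|\mathbf c\|\le\eta\min(N,N^0).$$

Minimizing over $(\mathbf c,\mathbf v)$ proves the inequalities. □

We now reveal the responses one at a time. For $\omega\subseteq\nu_0$, define a symmetric matrix $R(j,\omega)$, indexed by $\nu_0$, through

$$\mathbf z^TR(j,\omega)\mathbf z=\min\Big\{\Big\|G^{1/2}\Big(\mathbf z-\sum_{i\le j}c_i\boldsymbol\beta_i-\mathbf v\Big)\Big\|^2+\tau\sum_{i\le j}c_i^2\Big\}.$$

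The minimum is over $c_1,\dots,c_j$ and vectors $\mathbf v$ supported on $\omega$. Thus $0\preceq R(j,\omega)\preceq G$, the matrix decreases as $j$ or $\omega$ grows, and its rows in $\omega$ vanish. Also, $R(J,\omega)_{aa}=h^0_{a|\omega}$. Minimizing over $c_{j+1}$ last gives, with $R=R(j,\omega)$ and $\boldsymbol\beta=\boldsymbol\beta_{j+1}$,

$$R(j+1,\omega)=R-\frac{R\boldsymbol\beta\boldsymbol\beta^TR}{\tau+\boldsymbol\beta^TR\boldsymbol\beta}. \tag{B.1}$$

Set $\omega_0=\emptyset$. To form $\omega_{j+1}$, start from $\omega=\omega_j$ and repeatedly add the smallest $a\in\nu_0\setminus\omega$ with $R(j+1,\omega)_{aa}<r$, until there is none. Then $\omega_j$ is $\mathcal F_j$-measurable.

**Lemma B.2.** *If $\|\boldsymbol\varepsilon\|^2\le n\tau\eta^2$ and $\omega_J=\nu_0$, then $\hat\nu=\nu_0$.*

*Proof.* For $\omega\subseteq\nu_0$ and $b\notin\nu_0$, Condition (D) gives $h^0_{b|\omega}\ge\rho$. By Lemma B.1, $b$ cannot be selected. Hence $\hat\nu\subseteq\nu_0$ by induction.

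Suppose that $\hat\nu\ne\nu_0$. Let $a$ be the first covariate added by the auxiliary process that lies outside $\hat\nu$. Its predecessors belong to $\hat\nu$, so monotonicity gives $h^0_{a|\hat\nu}<r$. Then $h_{a|\hat\nu}<\rho/(1+\eta)^2$, contradicting the stopping rule. □

Put

$$T_j=\nu_0\setminus\omega_j,\quad t_j=|T_j|,\quad R_j=R(j,\omega_j),\quad d_j=\operatorname{tr}R_j,\quad g_j=d_j-rt_j.$$

The diagonal entries of $R_j$ lie in $[r,1]$ on $T_j$ and vanish elsewhere. Hence $rt_j\le d_j\le t_j$. The excess $g_j=\sum_{a\in T_j}\{(R_j)_{aa}-r\}$ is non-negative and non-increasing, and $g_0\le(1-r)k$. Finally, let

$$q_j=\boldsymbol\beta_{j+1}^TR_j\boldsymbol\beta_{j+1},\qquad f(q)=\frac{q^2}{\tau+q}.$$

The next lemma is deterministic. Tracking the excess $g_j$, rather than only the trace $d_j$, is what gives the sharp constant.

**Lemma B.3.** *If all $\beta_{aj}^2\le K$ and $T_J\ne\emptyset$, then $\sum_{j=0}^{J-1}f(q_j)/f(\lambda d_j)\le J_0$.*

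*Proof.* Let $\mathbf u_j=R_j\boldsymbol\beta_{j+1}/\sqrt{\tau+q_j}$, which is supported on $T_j$. Then

$$f(q_j)=(\mathbf u_j^T\boldsymbol\beta_{j+1})^2\le K\|\mathbf u_j\|_1^2. \tag{B.2}$$

By (B.1) and monotonicity, $0\preceq R_{j+1}\preceq R_j-\mathbf u_j\mathbf u_j^T$. Therefore

$$\|\mathbf u_j\|^2\le d_j-d_{j+1},\qquad\|\mathbf u_j\|^2\le\|R_j\|\le\min(A,t_j),\qquad\sum_{a\in T_{j+1}}u_{ja}^2\le g_j-g_{j+1}.$$

The last inequality holds because covariates in $T_j\setminus T_{j+1}$ contribute non-negative terms to $g_j$. Applying Cauchy–Schwarz separately on $T_{j+1}$ and $T_j\setminus T_{j+1}$ gives

$$\|\mathbf u_j\|_1\le\sqrt{t_j(g_j-g_{j+1})}+\sqrt{(t_j-t_{j+1})\min(A,t_j)}.$$

Now $t_j/d_j=t_j/(g_j+rt_j)\le k/(g_j+rk)$. Comparing sums with integrals of non-increasing functions,

$$\sum_j\frac{t_j(g_j-g_{j+1})}{d_j}\le\int_0^{(1-r)k}\frac{k\,dx}{x+rk}=k\log\frac1r,$$

$$\sum_j\frac{(t_j-t_{j+1})\min(A,t_j)}{d_j}\le\frac1r\int_0^k\min\Big(1,\frac Ax\Big)dx=\frac Ar\log\frac{ek}A.$$

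Minkowski's inequality and (B.2) yield

$$\sum_jf(q_j)/d_j\le KM. \tag{B.3}$$

From (B.2) we also have $f(q_j)\le Kt_j(d_j-d_{j+1})$. Since $d_0\le k$ and $d_J\ge r$,

$$\sum_j\frac{f(q_j)}{d_j^2}\le\frac Kr\sum_j\frac{d_j-d_{j+1}}{d_j}\le\frac Kr\log\frac kr. \tag{B.4}$$

Combine (B.3) and (B.4) with $1/f(\lambda d)=1/(\lambda d)+\tau/(\lambda d)^2$. □

*Proof of Theorem 3.1.* Assume (E1). If $T_j\ne\emptyset$, set

$$W_j=\frac{q_j}{\lambda d_j},\qquad s_j=2-\frac{\lambda d_j}{\tau+\lambda d_j}\in[1,2].$$

Otherwise set $W_j=s_j=1$.

When $T_j\ne\emptyset$, the matrix $R_j$ is feasible in (3.1) with $s=r$, so $E(W_j\mid\mathcal F_j)\ge1$. Also $q_j\le AKt_j$, so $0\le W_j\le L:=AK/(\lambda r)$. The function $f$ is convex, and its tangent at $\lambda d_j$ gives

$$f(q_j)/f(\lambda d_j)\ge1+s_j(W_j-1).$$

By Lemma B.3, the event $T_J\ne\emptyset$ therefore implies

$$\sum_{j=0}^{J-1}s_j(1-W_j)\ge J-J_0. \tag{B.5}$$

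For $x\ge0$ and $w\in[0,L]$, convexity gives $e^{-xw}\le1-w(1-e^{-xL})/L$. Hence, on $\{T_j\ne\emptyset\}$,

$$E(e^{x(1-W_j)}\mid\mathcal F_j)\le\exp\Big(x-\frac{1-e^{-xL}}L\Big)\le e^{x^2L/2}.$$

The final bound is trivial on $\{T_j=\emptyset\}$. Take $x=\theta s_j$, which is $\mathcal F_j$-measurable, and iterate. The probability of (B.5) is at most $\exp\{-\theta(J-J_0)+2\theta^2LJ\}$. Choosing $\theta=(J-J_0)/(4LJ)$ and applying Lemma B.2 proves the bound.

Under (E2), keep the same auxiliary process, but replace $q_j$ in $W_j$ by

$$\tilde q_j=q_j\,1\{\|\boldsymbol\beta_{T_j,j+1}\|^2\le Kt_j\}.$$

Again $E(W_j\mid\mathcal F_j)\ge1$ and $W_j\le L$ on $\{T_j\ne\emptyset\}$. Cauchy–Schwarz gives $f(\tilde q_j)\le Kt_j(d_j-d_{j+1})$, so (B.4) holds for $\tilde q_j$. In place of (B.3),

$$\sum_j\frac{f(\tilde q_j)}{d_j}\le K\int_0^k\min\Big(\frac kx,\frac1r\Big)dx=Kk\log\frac er.$$

The rest of the argument is unchanged. □

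### B.2. Proofs of the lower bounds

*Proof of Theorem 3.2.* Let $\mathcal C\subseteq\{1,\dots,Q\}^m$ be a maximal set of words with pairwise Hamming distance at least $\rho m$. Every word is at distance less than $\rho m$ from some codeword, and each such ball has at most $2^mQ^{\rho m}$ elements. Thus

$$|\mathcal C|\ge2^{-m}Q^{(1-\rho)m}. \tag{B.6}$$

Choose orthonormal vectors $\mathbf z_0$ and $\mathbf z_{i,q}$, $i\le m$, $q\le Q$, in $\mathbb R^n$. Let $H$ be a Hadamard matrix of order $k$. Define

$$\mathbf x_{(c,a)}=\sqrt{n/m}\,\sum_{i=1}^mH_{ai}\mathbf z_{i,c_i},\q�quad c\in\mathcal C,\ 1\le a\le k,$$

and let all remaining columns equal $\sqrt n\,\mathbf z_0$. The candidate active sets are $\nu_c=\{c\}\times\{1,\dots,k\}$.

Each has Gram matrix $H_{[m]}H_{[m]}^T/m$, where $H_{[m]}$ consists of the first $m$ columns of $H$. This matrix has norm $k/m$, and equals $I_k$ when $m=k$. If $c'\ne c$, the terms of $\mathbf x_{(c',a)}$ with $c_i'\ne c_i$ are orthogonal to all columns in $\nu_c$, and their sum has squared length at least $\rho n$. So (D) holds.

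With probability $\lambda/K$, let $\boldsymbol\beta=\pm\sqrt K\,H\mathbf e_i$, with a uniform sign and a uniform index $i\le k$. Otherwise let $\boldsymbol\beta=0$. This law is centred, has squared entries at most $K$, and has covariance $\lambda HH^T/k=\lambda I$. Moreover,

$$\mathbf X_{\nu_c}H\mathbf e_i=\begin{cases}k\sqrt{n/m}\ \mathbf z_{i,c_i},&i\le m,\\0,&i>m.\end{cases}$$

Each response therefore depends on at most one letter of $c$.

Let $U$ count the indices $i\le m$ that are never drawn. Condition on the effects, the errors and any randomization used by the procedure. As $c$ varies, $\mathbf Y$ takes at most $Q^{m-U}$ values. The procedure is thus correct for at most $Q^{m-U}$ codewords. By (B.6), its conditional average success probability is at most $2^mQ^{\rho m-U}$. This is at most $2^{-m}$ when $U\ge(\rho+\delta)m$.

Put $\pi=\lambda/(Kk)$. Then $EU=m(1-\pi)^J\ge(\rho+2\delta)m$. The indicators summed in $U$ are negatively correlated, because $(1-2\pi)^J\le(1-\pi)^{2J}$. Hence $\operatorname{var}U\le m/4$, and Chebyshev's inequality gives

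$$P\{U<(\rho+\delta)m\}\le1/(4\delta^2m).\qquad\square$$

Paley [15] constructed a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$. By the prime number theorem for arithmetic progressions, the largest Hadamard order not exceeding $k$ is $(1-o(1))k$.

*Proof of Corollary 3.1.* For (i), fix $\eta>0$ with $\log(1/r)\le(1+\epsilon/2)\log(1/\rho)$, and take

$$\tau=1+\sigma^2(2+\sqrt{J/n})^2/\eta^2.$$

Since $A=o(k)$ implies $A\log(ek/A)=o(k)$,

$$J_0\le(1+\epsilon/2+o(1))J^*+O\big((1+J/n)\log k\big).$$

The last term is $o(J)$ because $k\le n$. Thus $1-J_0/J$ stays bounded away from zero, while $J/A\to\infty$. Apply Theorem 3.1 and (3.2).

For (ii), take a Hadamard order $k'\le k$ with $k'/k\to1$. Put

$$m=\lceil k'/A\rceil,\qquad\delta=(\rho^{1-\epsilon}-\rho)/3,\qquad Q=\lceil4^{1/\delta}\rceil.$$

Then $m\to\infty$ and $k'/m\le A$. Eventually $n>mQ$, $p\ge k'Q^m$ and

$$\{1-\lambda/(Kk')\}^J\ge\rho^{1-\epsilon}-o(1)\ge\rho+2\delta.$$

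Apply Theorem 3.2 with $k'$ in place of $k$. □

*Proof of Theorem 3.3.* Choose a Hadamard matrix $H$ of order $N$, with $N/k\to1$ and $N+l\le k$, where $l=\lfloor\sqrt N\rfloor$. Put $O=H/\sqrt N$. Take orthonormal vectors $\mathbf s_i,\mathbf z_{i,0},\mathbf z_{i,1}$ for $i\le l$, and $\mathbf z_i$ for $l<i\le N$. Draw independent fair bits $b_1,\dots,b_l$, and write $\mathbf z_i=\mathbf z_{i,b_i}$ for $i\le l$. Define

$$\mathbf x_a=\sqrt n\sum_{i\le N}O_{ai}\mathbf z_i\quad(a\le N),\qquad \mathbf x_{(i,b)}=\sqrt n\big(\sqrt{1-\rho}\,\mathbf s_i+\sqrt\rho\,\mathbf z_{i,b}\big)\quad(i\le l,\ b=0,1).$$

Take all remaining columns orthogonal to these vectors. The active set is $\{1,\dots,N\}\cup\{(i,b_i):i\le l\}$. Its normalized columns form two orthonormal systems, so $\|G\|\le2$. The component of $\mathbf x_{(i,1-b_i)}$ along $\mathbf z_{i,1-b_i}$ gives the required separation. Hence (D) holds for every choice of bits.

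Write an effect vector as a pair in $\mathbb R^N\times\mathbb R^l$, and put $\pi=3\lambda/K\le1/2$. Use the following centred law.

- With probability $\pi$, take $(\pm\sqrt K\,H\mathbf e_i,0)$, with a uniform sign and a uniform $i\le N$. The signal is $\pm\sqrt{nKN}\,\mathbf z_i$.
- With probability $\pi$, take $(-\sqrt\rho\,O\bar{\boldsymbol\xi},\boldsymbol\xi)$, where $\boldsymbol\xi$ is uniform on $\{\pm\sqrt K\}^l$ and $\bar{\boldsymbol\xi}\in\mathbb R^N$ pads it with zeros. The signal is $\sqrt{n(1-\rho)}\sum_i\xi_i\mathbf s_i$.
- Otherwise take zero.

All squared entries are at most $K$, since $l\le\sqrt N$. The variance of the inner product with $(O\mathbf v,\mathbf w)$ is

$$\pi K\big\{\|\mathbf v\|^2+\|\mathbf w-\sqrt\rho\,\mathbf v_{[l]}\|^2\big\}\ge\lambda(\|\mathbf v\|^2+\|\mathbf w\|^2),$$

where $\mathbf v_{[l]}$ consists of the first $l$ coordinates. The inequality uses $\|\mathbf w\|^2\le2\|\mathbf w-\sqrt\rho\,\mathbf v_{[l]}\|^2+2\|\mathbf v\|^2$. Thus every instance belongs to $\mathcal P$.

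Let $U$ count the indices $i\le l$ that never occur in a draw of the first kind. Neither $\mathbf Y$ nor any column $\mathbf x_{(i,b)}$ depends on the corresponding $U$ bits. A scanning procedure can succeed only if $(i,b_i)$ scores strictly higher than $(i,1-b_i)$ for every $i$. Given the effects, the errors and the other bits, this has probability at most $2^{-U}$. Finally,

$$EU=l(1-\pi/N)^J\ge k^{1/2-3/7-o(1)}\to\infty,$$

and $\operatorname{var}U\le EU$ by negative correlation. Hence $E2^{-U}\to0$. □

*Proof of Theorem 3.4.* Let $R$ attain $\lambda_\rho(G,\Sigma)$, and define

$$\mathbf X^{(1)}=\sqrt n\begin{pmatrix}(G-R)^{1/2}\\R^{1/2}\\0\end{pmatrix},\qquad \mathbf X^{(2)}=\sqrt n\begin{pmatrix}(G-R)^{1/2}\\0\\R^{1/2}\end{pmatrix},$$

padded with zero rows. Both have normalized Gram matrix $G$. If $R_{aa}=0$, their $a$th columns coincide, and we include that column once. Otherwise we include both. Each of the two then has squared distance at least $nR_{aa}\ge\rho n$ from the column space of the other matrix. Take all remaining columns orthogonal to both matrices. The two active sets differ because $R\ne0$, and both have the required separation.

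Even if $\mathrm B$ is revealed, the Kullback–Leibler divergence between the two experiments is only

$$\frac J{2\sigma^2}E\|(\mathbf X^{(1)}-\mathbf X^{(2)})\boldsymbol\beta_1\|^2=\frac{nJ}{\sigma^2}\operatorname{tr}(R\Sigma)\le\frac{nkJ}{\sigma^2}\lambda_\rho(G,\Sigma).$$

The larger of the two error probabilities is at least $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance. Pinsker's inequality completes the proof. □

## References

[1] Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, **41**, 1704–1721.

[2] Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE*, **57**, 1408–1418.

[3] Cox, H., Zeskind, R. M. and Owen, M. M. (1987). Robust adaptive beamforming. *IEEE Trans. Acoust. Speech Signal Process.*, **35**, 1365–1376.

[4] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

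[5] Davies, M. E. and Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. *IEEE Trans. Inf. Theory*, **58**, 1135–1146.

[6] DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity*, **23**, 918–925.

[7] Eldar, Y. C. and Rauhut, H. (2010). Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inf. Theory*, **56**, 505–519.

[8] Fengler, A., Haghighatshoar, S., Jung, P. and Caire, G. (2019). Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. arXiv:1910.11266.

[9] Fickus, M., Mixon, D. G. and Tremain, J. C. (2012). Steiner equiangular tight frames. *Linear Algebra Appl.*, **436**, 1014–1027.

[10] Khanna, S. and Murthy, C. R. (2017). On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning. arXiv:1703.04930.

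[11] Kim, J., Wang, J., Nguyen, L. T. and Shim, B. (2020). Joint sparse recovery using signal space matching pursuit. *IEEE Trans. Inf. Theory*, **66**, 5072–5096.

[12] Kim, J. M., Lee, O. K. and Ye, J. C. (2012). Compressive MUSIC: revisiting the link between compressive sensing and array signal processing. *IEEE Trans. Inf. Theory*, **58**, 278–301.

[13] Lee, K., Bresler, Y. and Junge, M. (2012). Subspace methods for joint sparse recovery. *IEEE Trans. Inf. Theory*, **58**, 3613–3641.

[14] Luby, M. G., Mitzenmacher, M., Shokrollahi, M. A. and Spielman, D. A. (2001). Efficient erasure correcting codes. *IEEE Trans. Inf. Theory*, **47**, 569–584.

[15] Paley, R. E. A. C. (1933). On orthogonal matrices. *J. Math. and Phys.*, **12**, 311–320.

[16] Ramesh, L., Murthy, C. R. and Tyagi, H. (2019). Sample-measurement tradeoff in support recovery under a subgaussian prior. arXiv:1912.11247.

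[17] Schmidt, R. O. (1986). Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.*, **34**, 276–280.

[18] Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, **41**, 3081–3111.

[19] Tang, G. and Nehorai, A. (2010). Performance analysis for sparse support recovery. *IEEE Trans. Inf. Theory*, **56**, 1383–1399.

[20] Zhang, J. and Oftadeh, E. (2021). Multivariate variable selection by means of null-beamforming. *Electron. J. Stat.*, **15**, 3428–3477.
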